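# P-log over growing domains: a convergence law for unary random selections without recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In P-log a random attribute may take its value from a set defined by logical rules, with probabilities supplied by the principle of indifference. We ask whether the resulting degrees of belief converge when the text of the program is fixed and the number of objects grows. We consider stratified programs in which every sequence of selections is well defined and consistent, with no observations, actions, or built-in order on the objects. We prove that beliefs converge if the program is nonrecursive and each random attribute has at most one object argument. This extends Lynch's convergence law from independent random unary functions to functions drawn one after another from first-order definable sets. The limits can be uncomputable, even for programs that contain no probability atoms. We also determine, with and without recursion, exactly which declarations of random attributes guarantee convergence in this class.

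## 1 Introduction

This paper studies what becomes of the beliefs of a P-log agent when its world gets large.

P-log was introduced by Baral, Gelfond and Rushton (2009). One of its distinctive constructs is the *dynamic range*. In their Monty Hall program, the rule

    random(open : {X : can_open(X)}).

selects a door from a set computed by other rules, and indifference makes the doors of that set equally likely. They note that the program handles any number of doors if one declaration is changed. A fixed text therefore defines a sequence of probability measures, one for each number n of objects. Do the probabilities of a query converge? If they do not, an agent who knows only that there are very many objects has no degree of belief to report.

For a first example, let each of n guests write to a randomly chosen guest, possibly herself. Each guest who receives letters answers one of them.

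    to, reply : obj → obj.
    random(to(X)).
    sender(X,Y) ← to(Y) = X.
    got(X) ← sender(X,Y).
    random(reply(X) : {Y : sender(X,Y)}) ← got(X).
    answered(Y) ← reply(X) = Y.

There are as many answered guests as recipients. Hence the probability of answered(1) is 1 − (1 − 1/n)ⁿ, which tends to 1 − 1/e.

The difficulty is that selections can be iterated. Each one creates new definable sets, and their random sizes determine the probabilities of the next selection. Convergence laws for independent random facts or functions do not cover this process.

Our main theorem gives convergence for nonrecursive programs of the class defined below whose random attributes have at most one object argument. It is the central case of the following classification. A *pointer* is a random attribute, such as `to`, which has an object argument and whose values are objects.

| Random attributes | Nonrecursive programs | Stratified programs |
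|---|---|---|
| No pointer | converge, to rationals | converge, to rationals |
| A pointer, all arities at most 1 | converge, in general to uncomputable limits | may diverge |
| A pointer, some arity at least 2 | may diverge | may diverge |

Sections 2 and 3 describe the programs and their semantics. Section 4 gives examples and states the theorems. Section 5 discusses earlier work and Section 6 concludes. The proofs are in Appendix I, and the standard results they use are listed in Appendix II.

## 2 Syntax of P-log schemas

A *schema* Π is a finite P-log program with variables in which one sort, obj, is left unspecified. By Π[n] we denote the ground program with obj = {1,…,n}. We adopt the following conventions.

**(i) Sorts.** The other sorts are fixed finite sets, and there are no term-building functions. The only built-in relations on objects are = and ≠. Finitely many objects may be named. The *arity* of an attribute is its number of arguments of sort obj.

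**(ii) Attributes.** Each attribute is *random* or *defined*. A random attribute never occurs in the head of a regular rule, and its range is obj or a fixed sort with at least two elements. A defined attribute is Boolean, may have any arity, and is given by regular rules.

**(iii) Selections.** A selection rule has the form random(a(X̄) : {Y : p(X̄,Y)}) ← B. We allow the range to mention X̄. The same choice could be described by assigning probability 0 to the excluded values.

**(iv) Other statements.** The numbers in pr-atoms are rational. There are no observations, actions, or rules with empty heads.

**Definition 1** [Stratified and nonrecursive schemas]
A schema is *stratified* if levels can be given to its random attributes, and separately to p and ¬p for each defined attribute p, so that:

1. the bodies and dynamic ranges of the selection rules and pr-atoms for a use only levels below that of a;
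2. no body literal of a regular rule has a higher level than the head, and those under *not* have a lower level.

It is *nonrecursive* if in (2) all body literals have a lower level than the head. □

## 3 Semantics of P-log schemas

Recall how P-log distributes probability over the possible outcomes of a selection. An outcome with an applicable pr-atom gets the assigned number, and the other outcomes share the remainder equally. The measure of a possible world is the normalized product of the probabilities of the outcomes in it.

A *run* of a stratified Π[n] goes up through the levels. At each level it selects values for the random attribute terms that have an applicable selection rule, and then closes the result under the regular rules of that level.

**Definition 2** [Proper schemas]
A stratified schema is *proper* if, for all large n, no run meets any of the following:

1. two applicable selection rules for one term, two applicable pr-atoms for one outcome, or a probability assigned outside the dynamic range;
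2. an applicable selection with an empty range, or contrary literals;
3. assigned probabilities whose sum exceeds 1, or is below 1 with no outcome left to take the remainder. □

Item 1 corresponds to Conditions 1–3 of Baral et al. Items 2 and 3 play the roles of their causal order and unitarity. The Monty Hall program is proper and nonrecursive, and so is the program of the introduction.

**Proposition 1** [Worlds and runs]
If Π is proper and n is large, then the possible worlds of Π[n] correspond to its runs. The measure of a world is the probability of its run when the selections of each level are made independently.

**Proof:** The literals up to a given level form a splitting set (Lifschitz and Turner 1994). So answer sets are built level by level, as runs are, and by item 2 no run is discarded. The unnormalized measure of a world is the probability of its run, and by item 3 these numbers sum to 1. □

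A *query* is a ground formula of the program. Any first-order sentence about the attributes can be turned into a query by adding nonrecursive rules.

**Definition 3** [Convergence]
A proper schema Π is *convergent* if P_{Π[n]}(q) has a limit as n → ∞, for every query q. □

## 4 Limits of belief in P-log

### 4.1 Three kinds of dynamic range

**Example 1** [Letters continued]
Suppose that each unanswered guest writes again, to someone who received no letter.

    again : obj → obj.
    forgotten(X) ← not got(X).
    random(again(X) : {Y : forgotten(Y)}) ← not answered(X).
    reached(Y) ← again(X) = Y.

The number m of forgotten guests equals the number of unanswered guests, so the schema is proper. The query forgotten(1) ∧ *not* reached(1) has probability E[(m/n)(1 − 1/m)^m], with the term for m = 0 read as 0. Since m/n tends to 1/e in probability, the limit is e⁻².

The range of `reply` is small and lies near the chooser. The range of `again` is a positive fraction of all objects. A third kind of range appears if every guest chooses among those who wrote to themselves. This set has a Poisson number of members in the limit, and each member is then chosen by a positive fraction of the guests. □

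The proof of the next theorem shows that every range is made up of these three kinds. In particular, however many selections are made, no range has an intermediate size such as √n.

**Theorem 1** [Convergence for unary selections]
Every proper nonrecursive schema whose random attributes have arity at most 1 is convergent. □

### 4.2 The boundary of convergence

A *random signature* is a finite list of declarations of random attributes. A schema is *over* it if these are its random attributes. Recall that a *pointer* has arity at least 1 and range obj.

**Theorem 2** [Classification of signatures]
Let Σ be a random signature.

1. All proper nonrecursive schemas over Σ are convergent if and only if Σ has no pointer or has no attribute of arity at least 2.
2. All proper stratified schemas over Σ are convergent if and only if Σ has no pointer. In that case the limits are rational and can be computed from the schema and the query.

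In each negative case there is such a schema without pr-atoms, and a query whose probability has lower limit 0 and upper limit 1. □

An observation only removes possible worlds. Convergence therefore survives any observation whose probability has a positive limit. Some such restriction is needed.

**Example 2** [An unlikely observation]
Let f be a uniformly random unary pointer. Observe that f(f(X)) = X for all X and that f has at most one fixed point. The probability that f has a fixed point is then 1 for odd n and 0 for even n. □

### 4.3 Which numbers are limits

**Theorem 3** [Uncomputable degrees of belief]
Let H be a recursively enumerable set of positive integers. There is a proper nonrecursive schema Π, with random attributes of arity 1 and no pr-atoms, and a query q such that

$$\lim_{n\to\infty} P_{\Pi[n]}(q)=e^{-1}\sum_{k\in H}\frac1{k!}.$$

This number has the Turing degree of H. Moreover, for schemas of this kind no algorithm distinguishes limit 0 from limit 1. □

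Each P_{Π[n]}(q) is computable. So every limit is computable from the halting problem, and Theorem 3 attains this bound. It also follows that the convergence in Theorem 1 need not have a computable rate.

## 5 Relation with other work

### 5.1 Probabilistic logic programs and relational Bayesian networks

Convergence laws for relational Bayesian networks go back to Jaeger (1998) and Cozman and Mauá (2019). Weitkämper (2021) proves one for stratified function-free programs under the distribution semantics. Our pointer-free case is a small extension of his argument to randomly selected constants.

Koponen (2024) treats random expansions of structures of bounded degree. Her results allow probabilities that depend on n when queries use continuous aggregations, and allow quantifiers when the probabilities do not depend on n. Theorem 1 needs both features at once. She assumes a gap between bounded and plentiful neighbourhood types in the base structures. We use a related gap, but must prove that it survives each selection, while degrees become unbounded.

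### 5.2 Random functions and sparse graphs

The closest result is that of Lynch (1985). He proves first-order convergence for finitely many independent uniform unary functions. His limits are built from integers by arithmetic operations and the exponential function, so they are computable. Theorem 1 contains his convergence statement, and Theorem 3 shows that dynamic ranges lead outside his class of limits.

The description of a sparse structure by branching processes and Poisson numbers of short cycles is classical. It underlies the convergence law of Lynch (1992) and its extension to averaging by Adam-Day, Benedikt and Larrauri (2025). We carry it out over a base structure that already has cycles, unbounded degrees and exceptional elements, in a form that can be iterated. Condition (T2) below is the local convergence of Benjamini and Schramm (2001).

### 5.3 Failures of convergence

Compton, Henson and Shelah (1987) proved that convergence fails for a random binary function, which is one of the negative cases of Theorem 2. Our argument for those cases adapts the coding method of Kaufmann and Shelah (1985) and Shelah and Spencer (1988). Failures of convergence for fixpoint logics were studied by Tyszkiewicz (1994). We claim no new method for the negative cases. They show that neither restriction in Theorem 1 can be dropped.

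## 6 Conclusion and Future Work

In a proper nonrecursive schema, any finite sequence of unary selections yields convergent beliefs, although the limits may be impossible to compute. Recursion or a binary random attribute can destroy convergence as soon as a pointer is present.

We have not determined which observations of vanishing probability preserve convergence. It would also be useful to have a syntactic restriction on dynamic ranges that makes the limits computable and still admits Example 1.

## 7 Appendix I: Proofs of the theorems

We derive Theorem 1 from a more general statement, Theorem 4. "W.h.p." means with probability tending to 1. Convergence in law always means convergence to a probability distribution. The labels (F1)–(F7) refer to Appendix II.

### 7.1 From schemas to choice procedures

**Definition 4** [Choice procedure]
A *choice procedure* expands a finite structure by a finite list of steps of three kinds.

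- A *coin* adds a relation that contains each tuple independently with a fixed probability in (0,1).
- A *constant step* adds an element drawn uniformly from {y : φ(y)}.
- A *function step* draws f(x) uniformly from {y : φ(x,y)}, independently for each x.

Here φ is a formula in the symbols present so far. An empty set is replaced by the whole domain. This replacement is definable, so we may assume that the sets are nonempty. □

**Lemma 1** [Reduction]
Let Π be proper, with no pointer of arity above 1, and let q be a query. One can compute a choice procedure and a sentence ψ with the following property. Started on {1,…,n} with the named objects marked, the procedure makes ψ true with probability P_{Π[n]}(q), for all large n.

The formulas belong to least fixpoint logic, and are first-order if Π is nonrecursive. The coins have rational probabilities and the arities of random attributes. Function steps are used only for pointers.

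**Proof:** Eliminate arguments of fixed sorts by splitting each attribute into finitely many. Treat the random attributes in order of level, using Proposition 1. By (F3), everything at lower levels is definable in the stated logic.

Suppose a(x̄) has range obj. For each positive number v in the pr-atoms, let Y_v be the set of outcomes assigned probability v. Let Y_* be the set of outcomes with no assigned probability. Properness gives |Y_v| ≤ 1/v. So the vector of the sizes |Y_v| has finitely many possible values w, each a definable condition on x̄.

For each w, use coins at x̄ to build a die that shows v with probability v·w_v and shows * otherwise. Draw a(x̄) uniformly from the set indicated by the die for the actual vector.

If the range of a is a fixed sort, there are finitely many possible distributions, each definable, and a die gives the value directly. Where no selection rule applies, the value is ignored. □

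### 7.2 Tame sequences

In Sections 7.2–7.4, structures have finitely many relations, all unary or binary. Two elements are *adjacent* if a binary relation holds between them, and distances refer to this graph.

For an element, tuple or set S, let N_r(S) be the substructure on the elements within distance r of S, with S marked. Its isomorphism class is the *r-type* of S. A superscript indicates the structure when necessary.

**Definition 5** [Tame sequence]
A sequence of structures A_n of size n is *tame* if the following hold for all r, p and R.

- **(T1)** Σ_x |N_r(x)|^p = O(n).
- **(T2)** For each r-type t, the fraction of elements of type t tends to a limit d_t. We call t *common* if d_t > 0, and write K_r for the set of elements whose r-type is not common.
- **(T3)** The R-type of the set K_r is the same for all large n.

Random structures B_n are *tame in law* if they can be realized on one probability space so that the sequence is almost surely tame. □

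By (T1), balls of fixed radius have size O(√n), only O(n) pairs lie within a fixed distance, and Σ_t d_t = 1. By (T3), K_r has bounded size. Also K_r ⊆ K_s for r ≤ s. The initial structures of Lemma 1 form a tame sequence.

**Lemma 2** [Sentences]
Along a tame sequence, each first-order sentence has an eventually constant truth value.

**Proof:** By (F1) it is enough to consider a sentence asserting that s elements, at mutual distance above 2r, have a given property of their r-types. If a common type has the property, the sentence is eventually true, because there are linearly many witnesses and balls have size o(n). Otherwise all witnesses lie in K_r, and the 2r-type of K_r decides the sentence. □

**Lemma 3** [Criterion]
Random structures B_n are tame in law if the following hold for all r.

1. E Σ_x |N_r(x)|^p = O(n) for all p.
2. The fraction of elements of each r-type t converges in probability to a constant d_t.
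3. There is a random set S such that every element of K_r, defined from these constants, is within distance r of S, and the R-type of S converges in law for all large R.

**Proof:** For R ≥ r, the R-type of K_r is a function of the (R+r)-type of S, so it converges in law. Any finitely many such types are functions of the s-type of K_s for one large s. Hence they converge jointly.

The average n⁻¹Σ_x|N_r(x)|^p converges in probability to a finite constant. Indeed, condition 2 handles balls of size at most M, and condition 1 for p+1 bounds the expected remainder by O(1/M).

Apply (F6) to the countable vector of all these types, fractions and averages. Then draw B_n from its conditional law given that vector. □

**Lemma 4** [Local operations]
Each of the following operations turns a tame sequence A_n into a sequence that is tame in law.

- **(a)** Add finitely many relations, each a union of r-types of elements, or of r-types of pairs at distance at most r.
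- **(b)** Mark an element c drawn uniformly from a nonempty set Z that is a fixed union of r-types.
- **(c)** Let each x independently draw either one of finitely many colours or an element y of N_1(x), and record the outcomes by new relations. The probabilities depend only on the isomorphism class of N_1(x), with y marked in the second case.

**Proof:** We check Lemma 3 at radius s, assuming r ≥ 1.

(a) The new s-ball lies in the old rs-ball, and the new s-type is a function of the old (rs+r)-type. Common types give common types. Take S = K_{rs+r}(A_n).

(b) Distances do not change, and only the o(n) elements of N_s(c) change type. Take S = K_{r+s}(A_n) ∪ {c}. If Z includes a common type, then the R-type of c converges in law, and w.h.p. c is far from the rest of S. Otherwise Z ⊆ K_r(A_n), and the law of the R-type of S is eventually constant by (T3).

(c) Distances do not change. The law of the new s-type of x depends only on its old (s+1)-type. The new types are independent for elements at distance above 2s, so Chebyshev's inequality gives condition 2. A type that arises with positive probability from a common type is common. Take S = K_{s+1}(A_n); the law of its new R-type is eventually constant. □

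### 7.3 Selections from large ranges

**Lemma 5** [Large ranges]
Let A_n be tame. Suppose its relations include disjoint unary relations D_1,…,D_m, unary relations U_1,…,U_m with limiting densities u_j > 0, and a binary relation L. Independently for each j and each x ∈ D_j, draw g(x) uniformly from

$$(U_j\setminus N_1(x))\ \cup\ \{y: L(x,y)\}.\tag{1}$$

Then B_n = (A_n, graph of g) is tame in law.

**Proof:** We omit the index n. The set (1) has size (u_j + o(1))n, uniformly in x. Call a pair (x, g(x)) a *link*, and call the adjacencies of A *old edges*. We verify Lemma 3 in four steps.

**Step (i): counting.** Fix integers ρ and p, and a directed multigraph G with v vertices and e edges. A *copy* of G consists of:

- an element z_h for each vertex h;
- distinct links for the edges, where the link for an edge (h,h′) has its ends within A-distance ρ of z_h and z_{h′};
- p further elements, each within A-distance ρ of some z_h.

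By (T1) there are O(n^v) candidates, and each is present with probability O(n^{−e}). Hence

$$\text{the expected number of copies of }G\text{ is }O(n^{v-e}).\tag{2}$$

If some z_h must lie within bounded A-distance of K_r(A), then (T3) improves the bound by a factor of n.

Given y_1,…,y_p in N_r^B(x), join them to x in a breadth-first tree and contract the old edges of these paths. The result is a copy of one of finitely many trees, for which v − e = 1. So (2) gives condition 1.

**Step (ii): exploration.** Fix R ≥ 1 and a tuple ā of R-type τ in A. Condition on some prescribed links between its entries. We make two claims.

- The R-type of ā in B converges in law, uniformly in ā, to a law depending only on τ and the prescribed links.
- Suppose ā splits into subtuples at mutual A-distance above 2R+1, with no prescribed links between them. Then their R-neighbourhoods in B are asymptotically independent, and w.h.p. disjoint and non-adjacent.

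Start with the *piece* N_R^A(ā) and perform R+1 rounds. In a round, visit each element x of the most recently added pieces. Reveal g(x) and the preimages of x, as far as they are not yet known. For each element w found, add the piece N_R^A(w).

Suppose boundedly many elements have been met so far. Given the history, the unrevealed values of g are independent, and each is uniform on its range with boundedly many elements removed. Only o(n) elements are within A-distance R+1 of those met, and only O(n) pairs are within A-distance 2R+1. So w.h.p. the new pieces touch neither the earlier pieces nor each other. Their types behave as follows.

- If x ∈ D_j, a newly revealed g(x) has a given R-type t centred in U_j with probability d_t/u_j + o(1).
- If x ∈ U_j, the numbers of new preimages of the R-types t centred in D_j tend to independent Poisson variables with means d_t/u_j.
- If x ∉ U_j, w.h.p. it has no new preimage in D_j.

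Since Σd_t = 1, the exploration converges in total variation to R+1 generations of a branching process. These are almost surely finite, which justifies the boundedness assumption. The explored pieces and links contain N_R^B(ā), so both claims follow.

Apply the claims to single elements and to distant pairs. The fraction of elements of each type in B then has a convergent mean and a variance tending to 0. This is condition 2.

**Step (iii): locating the uncommon types.** Fix r and put ℓ = 2r+1. A *circuit* is a nonempty set of at most ℓ links that can be arranged cyclically, each traversed in one of its two directions, so that each ends within A-distance ℓ of the start of the next. Let S consist of K_r(A) and the ends of the links of all circuits.

Suppose x is at B-distance more than r from S. We show that its r-type t in B is common.

View N = N_r^B(x) as a multigraph of old edges and links. If a link lay on a cycle of N, it would lie on a fundamental cycle of a breadth-first tree. That cycle has length at most ℓ, so its links would form a circuit meeting N. Hence every link of N is a bridge.

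Deleting the k links of N leaves connected parts P_0,…,P_k. Let z_i be the element of P_i nearest to x, at distance s_i, with z_0 = x. Every path in N from x to P_i enters it at z_i. Therefore P_i = N^A_{r−s_i}(z_i). Each z_i has a common r-type in A, because z_i ∉ S. The ends of a link of N are not adjacent in A, so a link that starts in D_j ends in U_j.

Now, for any large n, choose z′_0,…,z′_k with the same r-types in A as z_0,…,z_k and at mutual distance above 2r+1. There are Θ(n^{k+1}) choices. Let N′ be the union of the corresponding copies of the parts.

The copies of the k links are allowed by (1), and they are all present with probability Θ(n^{−k}). Given this, the probability that no other link ends in N′ is at least (1 − O(1/n))ⁿ, which is bounded away from 0. Every link starting at distance less than r from x is among the k links. So on these events N′ is exactly N_r^B(z′_0), and z′_0 has type t.

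Each z′_0 is counted at most |N|^k times. The expected number of elements of type t is thus Ω(n), and t is common.

**Step (iv): the law of S.** Fix R ≥ ℓ and consider a tuple of a fixed number of distinct circuits. Group the ends of their links into *clusters*, by the transitive closure of being within A-distance 2R+1. Let G be the multigraph of clusters and links.

Each circuit is a closed trail of G. So every component has at least as many edges as vertices, and by (2) the expected number of tuples is O(1). Using (2) with p = 1, the expected number of tuples whose R-neighbourhood in A has more than M elements is O(1/M), uniformly in n. We may therefore restrict the following counts to finitely many types and let M grow afterwards.

Call the tuple *spread* if G is a disjoint union of cycles, one for each circuit, and no end is within A-distance 2R+1 of K_r(A). A component with equally many edges and vertices has only one nonempty edge set with all degrees even. So such a component of G is a single circuit forming a cycle. By Step (i), the expected number of tuples that are not spread is O(1/n).

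The *shape* of a circuit is the isomorphism class of the R-neighbourhood in A of its ends, together with its links. A spread circuit with k links consists of k pairs of ends, each pair within A-distance ℓ. We count these as follows.

- The number of such pairs of a given R-type is (c + o(1))n for a constant c. This follows from (T2), since the number of suitable partners of an element is a bounded function of its (R+ℓ)-type.
- All but O(n^{k−1}) lists of k such pairs are far from each other and from K_r(A).
- For such a list, the k links are present with probability (c′ + o(1))n^{−k}, where c′ depends only on the types and directions.
- The number of lists describing one circuit depends only on its shape.

So the expected number of circuits of each shape converges. By the same count, the expected number of spread tuples with given shapes tends to the product of these limits.

Let J be the R-type in B of the set K_r(A). Let X_t count the circuits whose set of ends has R-type t in B. Apply Step (ii) to K_r(A) together with a spread tuple. For every type κ and every finitely supported family of integers k_t ≥ 0, we obtain

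$$E\Big[\mathbf 1_{J=\kappa}\prod_t (X_t)_{k_t}\Big]\ \longrightarrow\ \pi_\kappa\prod_t\lambda_t^{k_t}.$$

Here (X)_k is the falling factorial, Σπ_κ = 1, and Σλ_t = lim E ΣX_t < ∞.

By (F7), J and the X_t converge jointly in law, with independent Poisson limits for the X_t. The identity for Σλ_t shows that circuits with types outside a large finite set occur with small probability. By Step (ii), the neighbourhoods of K_r(A) and of all circuits are w.h.p. disjoint and non-adjacent. The R-type of S is then their disjoint union, so it converges in law. This proves condition 3. □

### 7.4 The convergence law

**Theorem 4** [Iterated definable choice]
Let A_n be tame. Apply to it a choice procedure with first-order formulas and coins of arity at most 1. Then the probability of every first-order sentence ψ converges.

**Proof:** We use induction on the number of steps, for all signatures and tame sequences at once. With no steps, this is Lemma 2.

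Suppose the first step gives a sequence that is tame in law. The induction hypothesis applies to almost every realization, and bounded convergence finishes the proof. This covers a unary coin, by Lemma 4(c). It also covers a constant step, by Lemma 4(b), since (F1) and Lemma 2 make its range a fixed union of r-types for large n. For a coin of arity 0, condition on its value.

It remains to treat a function step with formula φ(x,y). By (F1) and Lemma 2, for large n the formula is equivalent to a fixed formula evaluated in N_r(x,y). If x and y are at distance above 2r+1, this neighbourhood is a disjoint union. By (F2) there are then a finite partition D_1,…,D_m and sets U_1,…,U_m, all unions of r-types, such that for x ∈ D_j and such y,

φ(x,y) holds if and only if y ∈ U_j.

Using Lemma 4(a), add these sets, the relation of being within distance 2r+1, and the restriction L of φ to that relation. In the expanded structure, the range of each x ∈ D_j is exactly (1).

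Each U_j either has positive limiting density or is contained in the original K_r. In the second case call it *small*; its size is eventually constant. Give the elements of the small sets individual marks by repeated use of Lemma 4(b), fixing a tame realization each time. None of these additions affects the probability of ψ.

If U_j is small, the choice of f(x) for x ∈ D_j is an operation as in Lemma 4(c). A distant outcome is recorded as a colour, namely its mark, and N_1(x) shows which marked elements are not distant. The remaining elements draw a dummy colour. Perform this operation, which leaves distances unchanged. Then apply Lemma 5 to almost every realization, for the indices j with U_j not small.

In the resulting structure f is first-order definable. Substitute its definition into ψ and the remaining steps. Now use the induction hypothesis, and apply bounded convergence twice. □

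Theorem 1 follows from Lemma 1 and Theorem 4.

### 7.5 Proof of Theorem 2

**No pointer.** The procedure of Lemma 1 has only coins and constant steps. Toss all coins first, and condition on those of arity 0.

Fix k. By the Chernoff bound, the following holds w.h.p. for all tuples of at most k elements at once. Each atomic type of an extension by one new element is realized by a fraction of the domain within o(1) of its probability, which is a positive rational. In particular any finitely many extension axioms hold. By (F4), the formulas of the procedure and ψ may be replaced by computable quantifier-free formulas, with constants treated as free variables.

The atomic type of the named objects and the earlier constants now determines which extension types form the range of the next constant. This range either consists of earlier constants and named objects, or has positive rational limiting density. In both cases the next atomic type has a computable rational limit law. The atomic type of all the constants decides ψ.

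Together with Theorem 1, this proves the positive assertions.

For the negative assertions, select every attribute of Σ unconditionally from its whole range, with no pr-atoms. Fix all arguments of fixed sorts. If a is a pointer, then f(x) = a(x,…,x) is a uniformly random function.

Call F_u = f⁻¹(u) a *fibre*. For s ≤ √(log₂ n), the number of fibres of size s has mean (1+o(1))n/(e·s!). It changes by at most 2 when one value of f changes. By the bounded differences inequality, it is w.h.p. at least n^{0.9}.

**A pointer and an attribute b of arity at least 2.** For x ≠ y define a relation E(x,y) as follows. If b has a fixed range, it says that b(x,y,…,y) takes a designated value. Otherwise it says that b(x,y,…,y) lies in the image of f.

Given f, these events are independent and have a common probability p, also when b = a. The image of f has density tending to 1 − 1/e. So there is a constant c ≥ 1 with min(p, 1−p) ≥ 2^{−c} w.h.p. Put m = ⌊√(log₂ n/(16c))⌋ and

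C_z = {(x,y) : E(w,x) and E(y,w) for some w ∈ F_z}.

We claim that w.h.p. every binary relation C on every set T of size at most 2m is the restriction of some C_z.

Take a fibre F_z of size 2m disjoint from T, and assign distinct w_x ∈ F_z to the elements x ∈ T. For w ∈ F_z and x, y ∈ T, require that E(w,x) hold exactly when w = w_x, and that E(y,w_x) hold exactly when (x,y) ∈ C. Then C_z restricts to C. At most 8m² values are prescribed, so this has probability at least n^{−1/2}.

These events are independent for different fibres, so all fail with probability exp(−Ω(n^{0.4})). There are only exp(O(log^{3/2} n)) pairs (T,C), and the claim follows.

Call u *full* if the restrictions of the C_z to F_u include the empty relation and are closed under adding a pair. This first-order condition says that every binary relation on F_u is such a restriction. It therefore implies |F_u| ≤ √(log₂ n).

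Call a full u *top* if there are no z and full u′ such that C_z ∩ (F_u × F_{u′}) is a non-surjective injection of F_u into F_{u′}. A full u with the largest fibre is top. By the claim, w.h.p. a fibre of size m is full and prevents every smaller fibre from being top. So w.h.p. top elements exist, and their fibres have sizes in [m, 2^h m) for a constant integer h.

Let Q = {k ≥ 1 : ⌊log₂ k⌋ mod 2h < h}. That a set has size in Q can be expressed by quantifying over binary relations on it. One chooses a linear order and its partial doubling function, and counts the powers of two modulo 2h. On a full fibre these quantifiers become quantifiers over z. Thus "some top u has |F_u| ∈ Q" is a first-order sentence.

As n grows, m takes every large integer value. When m = 2^{ih}, the sentence is w.h.p. true for even i and w.h.p. false for odd i.

**A pointer and recursion.** Let O(x) = {x, f(x), f²(x),…}. This set is definable by recursive rules. The rules

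    before(X,X,Z) ← X ≠ Z.
    before(X,Y′,Z) ← before(X,Y,Z), f(Y) = Y′, Y′ ≠ Z.

define on it the order of first visits. Following the successor relations of two such orders in step compares their lengths. Hence stratified rules define the elements x for which |O(x)| has its maximum value M.

By (F3), applied to O(x) with x as a parameter, they also define the query "M ≥ 2 and ⌊log₂ log₂ M⌋ mod 6 < 3".

The probability that |O(1)| < n^{1/4} is O(n^{−1/2}), so w.h.p. n^{1/4} ≤ M ≤ n. For n = 2^{2^{3i+2}}, this gives ⌊log₂ log₂ M⌋ ∈ {3i, 3i+1, 3i+2}. The query is therefore w.h.p. true for even i and w.h.p. false for odd i. □

### 7.6 Proof of Theorem 3

Take θ and I for H as in (F5), and let d be the largest arity in θ. The schema makes the following selections, all by indifference:

- f(x) from all objects;
- g_1(x),…,g_d(x) from {y : f(y) = f(x)};
- h(x) from the set Fix of fixed points of f, provided that Fix is nonempty;
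- a Boolean value V(x), and a Boolean value W_R(x) for each relation symbol R of θ.

This schema is proper and nonrecursive.

A fibre F of f *codes* a structure with universe F ∩ V. In it, a k-ary symbol R holds of those tuples (g_1(w),…,g_k(w)) in the universe for which w ∈ F ∩ W_R. Let q say that some fibre codes a model of θ in which h maps I bijectively onto Fix. This is a first-order statement, and it implies |Fix| ∈ H.

Conversely, fix k ∈ H and a finite model of θ with |I| = k. Choose s at least as large as its universe and its total number of tuples. Given any f with |Fix| = k, the fibres of size s code this model with a suitable h independently, each with a fixed positive probability. W.h.p. there are at least n^{0.9} such fibres. So the probability that |Fix| = k and q fails tends to 0.

Since |Fix| converges in law to a Poisson variable of mean 1, the formula for the limit follows.

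The limit is computable from H. Conversely, Σ_{j>k} 1/j! < 1/k! for k ≥ 1, with a computable gap. Hence the limit decides membership of 1, 2, 3,… in H successively.

Finally, take an arbitrary relational sentence θ and omit h and the condition on I. The same argument gives limit 1 if θ has a finite model, and limit 0 otherwise. By (F5), no algorithm distinguishes these cases. □

## 8 Appendix II: Results from logic and probability

For (F1)–(F5) see Ebbinghaus and Flum (2006). For (F6) see Billingsley (1999), and for (F7) see Janson, Łuczak and Ruciński (2000).

**(F1) Gaifman's theorem.** Every relational first-order formula φ(x̄) is equivalent to a Boolean combination of formulas of two kinds. The first kind has its quantifiers restricted to some N_r(x̄). The second kind asserts that there are s elements, at mutual distance above 2r, each satisfying a given formula in its r-neighbourhood.

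**(F2) Composition.** For a finite relational signature and a fixed quantifier rank, there are finitely many theories of structures with one marked element. The theory of a disjoint union of two such structures is determined by the theories of the parts.

**(F3) Rules and formulas.** Nonrecursive rules with negation define exactly the first-order definable relations. Stratified rules define only relations of least fixpoint logic. On linearly ordered finite structures they define every polynomial-time property.

**(F4) Extension axioms** (Blass, Gurevich and Kozen 1985). These axioms say that every tuple of a given length has one-element extensions of all atomic types. From a relational least fixpoint formula one can compute a quantifier-free formula that is equivalent to it in all finite models of a certain finite set of extension axioms.

**(F5) Trakhtenbrot's encoding.** Finite satisfiability of relational sentences is undecidable. For each recursively enumerable H there is a relational sentence θ, with a unary symbol I, that has a finite model with |I| = k exactly when k ∈ H. Its models describe halting computations, with I marking a unary input.

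**(F6) Skorokhod's theorem.** Random elements of a Polish space that converge in law can be realized on one probability space so that they converge almost surely.

**(F7) Factorial moments.** If all joint factorial moments of finitely many counts tend to those of independent Poisson variables, then the counts converge jointly in law to those variables.
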